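# Translating relation algebra into graph rules: no computable bound on the number of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joosten's graph saturation handles equations built from intersection, composition and converse by translating them into graph rules. We ask how far this translation can be extended within full relation algebra, where every equation can be written with three variables. Among the equations that are equivalent to a finite set of graph rules, the number of variables that the rules need has no computable bound. This holds even on finite graphs, and even if variables may be reused. For rules that add no vertices, we give an equation that needs four variables and, for every $k\ge3$, a $k$-variable formula that needs $k+1$. For finite sets of rules that add no vertices, do not use the identity and are not recursive, Joosten's language is already complete. All results concern equivalence without additional labels.

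## 1 Introduction

Which invariants of an information system can be restored by adding data? In the language Ampersand, invariants are written in relation algebra. Joosten [10] treats the fragment built from intersection, composition and converse, whose equations he calls *sentences*. He translates sentences into *graph rules* and applies these rules until nothing is missing. He presents this as a step towards finding models for Ampersand.

The second phase of his procedure accepts any finite set of graph rules. It could therefore handle every equation of relation algebra that is equivalent to such a set, provided that we can find the set. One might hope that each of these equations is equivalent to a set of sentences, or at least to equations in a modestly larger positive language.

We prove the first hope for a class of non-recursive rules, and refute both in general. In particular, no finite stock of positive operations makes the translation complete.

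### 1.1 Approach

We count variables. Equations and sentences both use three, but a sentence is an implication between *positive* formulas. To show that an equation needs more variables in that form, we give one graph that satisfies it and one that does not. We then show that every positive implication with few variables passes from the first graph to the second.

The main task is to find graph rules that are this hard and yet equivalent to an equation. We do so in two ways. In the first, a sentence makes a forbidden pattern affect all nearby vertices, so that a complement can detect it. In the second, the definition is circular: large cliques certify that certain lists are sound, and sound lists let three variables recognise large cliques.

### 1.2 Related Work

*Preservation with few variables.* Bova and Chen [5] proved that an existential positive query cannot be written with fewer variables by using negation. Together with Rossman's theorem [15], this led Bogaerts, ten Cate, McLean and Van den Bussche [4] to a finite basis for the homomorphism-safe terms of relation algebra. These are the closest results to ours. They settle our question for rules that only forbid patterns. We extend that answer to non-recursive rules without new vertices or identity, and show that one recursive sentence destroys it.

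The Łoś–Tarski theorem is known to fail for finite-variable logic; see Rosen and Weinstein [14] and Andréka, van Benthem and Németi [1]. Our examples in Section 4 are also preserved under products. Thus the Horn preservation theorem, which goes back to McKinsey [12], has no $k$-variable version for any $k\ge3$.

*Rules inside a logic.* Graph rules are the dependencies of database theory over binary relations. For the guarded negation fragment, Bárány, Benedikt and ten Cate [3] answer the corresponding question positively: frontier-guarded dependencies suffice. Uncomputable lower bounds on the *length* of normal forms in preservation theorems go back to Gurevich [9]. A bound on length says nothing about variables, as the theorem of Bova and Chen illustrates.

*Techniques.* Section 3 uses the construction of Cai, Fürer and Immerman [6], combined with treewidth as in [2,5]. The homogeneity of these graphs has been used before, for instance in [8]. Section 5 borrows from Tarski and Givant [17] the idea of coding tuples to save variables.

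### 1.3 Contributions and Paper Outline

Section 2 defines the *width* of an equation. The next three sections consider increasingly general rules.

- Section 3 treats finite non-recursive sets of rules without new vertices or identity. If such a set is equivalent to an equation, it is equivalent to finitely many sentences (Theorem 1).
- Section 4 allows recursion, still without new vertices. Two such rules can be equivalent to an equation but to no set of sentences (Theorem 2).
- Section 5 allows new vertices as well. The width then has no computable bound (Theorem 3 and Corollary 1).

Section 6 concludes.

## 2 Background and Problem Statement

**Definition 1 (Graph, Homomorphism).** A *graph* over a finite set of labels consists of a nonempty set of vertices and a binary relation for each label. We write $l(x,y)$ for an edge. The symbols $\top$, $\bot$ and $\mathbb 1$ denote the full, empty and identity relations. A *homomorphism* is a map on vertices that preserves edges.

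These are the standard graphs of [10], without constants. Homomorphisms are called embeddings there.

**Definition 2 (Sentence, Equation).** A *sentence* is an equality between terms built from labels, $\top$, $\bot$ and $\mathbb 1$ by intersection $\sqcap$, composition $;$ and converse ${}^\smile$. In an *equation*, terms may also contain complements $\overline{u}$. We write $u\sqsubseteq v$ for $u=u\sqcap v$. Composition binds more tightly than intersection.

Finitely many inclusions $u_i\sqsubseteq v_i$ form a single equation, stating that the intersection of the terms $\overline{u_i\sqcap\overline{v_i}}$ is $\top$. Every equation can be written as a closed first-order formula with three variables.

**Definition 3 (Graph Rule).** A *graph rule* is a pair $L\subseteq R$ of finite labelled patterns. These may be empty, and their edges may carry $\top$, $\bot$ or $\mathbb 1$. A graph $G$ *maintains* the rule if every homomorphism $L\to G$ extends to $R$. The rule *adds no vertices* if $L$ and $R$ have the same vertices.

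Every sentence is equivalent to at most two graph rules [10, Section 4].

**Definition 4 (Implication, Width).** A *positive formula* is built from atoms by finite conjunction, arbitrary disjunction and existential quantification. A *$k$-implication* is a formula $\forall\bar x(\alpha\to\beta)$, with $\alpha$ and $\beta$ positive, that uses only the variable names $x_1,\dots,x_k$.

An equation or closed formula has *width* $k$ if both of the following hold:

- it is equivalent to a finite set of $k$-implications;
- it is equivalent to no set of $(k-1)$-implications, even on finite graphs.

A sentence amounts to two $3$-implications. This remains true if we add union and transitive closure to the terms. A graph rule with at most $k$ vertices is a $k$-implication. Our problem is to determine how large the width of an equation can be when it is equivalent to a finite set of graph rules.

Homomorphisms preserve positive formulas. A positive formula that holds of a tuple also holds of it in some finite induced subgraph. We need one further standard tool, due to Kolaitis and Vardi [11].

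**Definition 5 (System).** A *$k$-system* from $G$ to $H$ is a nonempty family of partial homomorphisms, each defined on at most $k$ vertices, that is closed under restriction. Moreover, every member defined on fewer than $k$ vertices extends, within the family, to any given vertex of $G$.

**Lemma 1.** *Members of a $k$-system preserve positive formulas with $k$ variables.*

*Proof.* Use induction on the formula. For $\exists x\,\alpha$, restrict the member to the values of the free variables, of which there are fewer than $k$. Then extend it to the witness. ∎

## 3 Rules without Recursion

We begin with a case in which the language of sentences cannot be improved.

**Definition 6 (Non-recursive).** A set of rules is *non-recursive* if the labels, including $\bot$, can be ordered so that every edge added by a rule has a greater label than all edges on the left side of that rule.

**Theorem 1.** *Let $\mathcal R$ be a finite non-recursive set of graph rules that add no vertices and do not use $\mathbb 1$. Let $k\ge2$. Suppose that, on finite graphs, $\mathcal R$ is equivalent to a closed first-order formula with $k$ variables. Then $\mathcal R$ is equivalent to a finite set of $k$-implications. If $k=3$, it is equivalent to a finite set of sentences.*

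We use two published facts.

- A finite undirected graph $\Gamma$ of treewidth at least $k$ has a *haven* [16]. This assigns a component $\beta(X)$ of $\Gamma-X$ to each set $X$ of at most $k$ vertices, so that $Y\subseteq X$ implies $\beta(X)\subseteq\beta(Y)$.
- A conjunctive query can be written with $k$ variables, using only $\wedge$ and $\exists$, if it has a tree decomposition of width less than $k$ with all free variables in one bag [7]. For $k=3$ and two free variables, such a formula is equivalent to a term without complement [4, proof of Theorem 3.1].

*Proof.* Delete all $\top$-edges, and all rules with $\bot$ on the left. For a graph $D$, let $D^*$ be its closure under $\mathcal R$, with $\bot$ treated as an ordinary label. For a label $l$, possibly $\bot$, say that $(D,x,y)$ *yields* $l$ if $D^*$ contains $l(x,y)$ or any $\bot$-edge. Homomorphisms of pointed graphs preserve this property.

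Since $\mathcal R$ is non-recursive, each derived edge depends on boundedly many vertices. Hence there is a finite set $\mathcal B_l$ of finite pointed graphs yielding $l$, such that every pointed graph yielding $l$ receives a homomorphism from a member. We may assume that every endomorphism of a member is an automorphism, and that there are no homomorphisms between distinct members. Then $\mathcal R$ is equivalent to the rules "$B$ implies $l(x,y)$", for all $l$ and all $(B,x,y)\in\mathcal B_l$.

Fix such a member. Let $\Gamma$ be the simple undirected graph underlying $B$, with the edge $xy$ added if $x\ne y$. It suffices to show that $\Gamma$ has treewidth less than $k$. Suppose not. Choose a haven $\beta$ and a vertex $v_0\in\beta(\emptyset)$.

*Two covers.* The vertices of $B_0$ and $B_1$ are pairs $(v,f)$, where $f$ maps the edges of $\Gamma$ at $v$ to $\mathbb F_2$. We require $\sum f=0$, except that in $B_1$ we require $\sum f=1$ when $v=v_0$. Call $(v,f)$ and $(w,g)$ *compatible* if they are equal, or if $vw$ is an edge of $\Gamma$ and $f(vw)=g(vw)$. A compatible pair carries the labels that $(v,w)$ carries in $B$. There are no other edges.

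No compatible pair $(\tilde x,\tilde y)$ over $(x,y)$ yields $l$ in $B_1$. Otherwise a member of $\mathcal B_l$ maps to $(B_1,\tilde x,\tilde y)$, and from there to $(B,x,y)$. That member is then $(B,x,y)$ itself, and the composite is an automorphism. After composing with its inverse, we obtain a map $v\mapsto(v,f_v)$ into $B_1$ with $f_v(vw)=f_w(vw)$ for every edge of $\Gamma$. Summing all values of all $f_v$ gives $0=1$.

*Moving the odd vertex.* For a set $F$ of edges of $\Gamma$, let $\phi_F(v,f)$ be obtained by adding $1$ to $f$ on the edges of $F$ at $v$. This preserves compatibility. For $|X|\le k$, call $F$ *good for $X$* if it is the set of edges used an odd number of times by a walk from $v_0$ into $\beta(X)$. In that case $\phi_F$ maps the vertices of $B_0$ over $X$ bijectively onto those of $B_1$ over $X$. A set that is good for $X$ is good for every subset of $X$.

Let $F$ and $F'$ be good for $X$. Join the ends of their walks inside $\beta(X)$, by a path with edge set $P$. The symmetric difference $C$ of $F$, $F'$ and $P$ has only even degrees. So $\phi_C$ is an automorphism of $B_1$, and therefore of $B_1^*$. No edge of $P$ meets $X$, so $\phi_{F'}=\phi_C\phi_F$ over $X$.

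We can thus define a graph $H$ on the vertices of $B_0$ as follows. A pair $(p,q)$ has the labels that $(\phi_Fp,\phi_Fq)$ has in $B_1^*$, where $F$ is good for the set of vertices below $p$ and $q$. We have just seen that the choice of $F$ does not matter. All edges of $B_0$ belong to $H$.

*Equivalence.* Consider the restrictions of $\phi_F$ to at most $k$ vertices, where $F$ is good for the set $X$ below them. They are partial isomorphisms from $H$ to $B_1^*$. If $|X|<k$ and $v$ is given, prolong the walk inside $\beta(X)$ until it reaches $\beta(X\cup\{v\})$. This leaves the map over $X$ unchanged and makes it a bijection over $v$. These maps therefore have the back-and-forth property for $k$ pebbles, so $H$ and $B_1^*$ satisfy the same closed $k$-variable formulas.

The images of $(x,0)$ and $(y,0)$ under a set good for $\{x,y\}$ form a compatible pair in $B_1$. This pair does not yield $l$. Hence $B_1^*$ has no $\bot$-edge, and $H$ has no $l$-edge from $(x,0)$ to $(y,0)$. But $B_1^*$ is finite and maintains $\mathcal R$, so $H$ maintains $\mathcal R$ too. The homomorphism $v\mapsto(v,0)$ from $B$ to $H$ then forces that $l$-edge, a contradiction. ∎

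## 4 An Equation beyond Sentences

This section shows that Theorem 1 fails once a single rule is recursive.

**Theorem 2.** *There is an equation of width $4$ that is equivalent to two graph rules that add no vertices and do not use $\mathbb 1$. More generally, for every $k\ge3$, there is a closed first-order formula with $k$ variables that has width $k+1$ and is equivalent to two such rules.*

### 4.1 The Wheel

We use two labels, $r$ for rim and $s$ for spoke. The *wheel* $W$ has a hub and three rim vertices $0,1,2$. It has an $s$-edge from the hub to each rim vertex, and the edges $r(j,j+1\bmod3)$. Put
$$\ell=s^\smile;s,\qquad t_0=\ell\sqcap r;r,\qquad t_1=\ell\sqcap t_0;r^\smile,\qquad t_2=\ell\sqcap t_1;r^\smile .$$
Our equation combines the inclusions
$$t_0\sqcap t_2;r^\smile\ \sqsubseteq\ r^\smile,\tag{1}$$
$$s\sqcap(s\sqcap s;r);r\ \sqsubseteq\ s;(r;r\sqcap\overline{r^\smile}).\tag{2}$$
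The first is a sentence whose graph rule adds one edge and no vertices. Let $\mathcal R_3$ consist of this rule and the rule that adds a $\bot$-edge to $W$.

**Lemma 2.** *A graph satisfies (1) and (2) if and only if it maintains $\mathcal R_3$.*

*Proof.* Assume (1). We show that (2) holds exactly when $W$ has no homomorphism into the graph.

Suppose there is none, and let $(h,c)$ belong to the left side of (2). Then $h$ has spokes to vertices $x,y,c$ with $r(x,y)$ and $r(y,c)$. The edge $r(c,x)$ would complete a wheel. So it is absent, and $x$ witnesses the right side.

Conversely, suppose that $h$ has spokes to $c,p,q$, with $r(c,p)$, $r(p,q)$ and $r(q,c)$. Then $(h,c)$ belongs to the left side of (2). Take *any* $x$ with $s(h,x)$ and $(r;r)(x,c)$. It is $\ell$-related to $c$, $p$ and $q$. Walking backwards around the rim gives $t_0(x,c)$, then $t_1(x,q)$, then $t_2(x,p)$, and finally $(t_2;r^\smile)(x,c)$. By (1) we have $r(c,x)$. Hence $(h,c)$ does not belong to the right side. ∎

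### 4.2 Points and Lines

Let $D=\{(1,0),(0,1),(-1,-1)\}$. The vertices of the graph $Z$ are the *points* of $\mathbb Z^2$ and the *lines* $x+\mathbb Zd$, for $x\in\mathbb Z^2$ and $d\in D$. It has the edges $r(x,x+d)$ for $d\in D$, and an $s$-edge from every line to each of its points.

Define $\pi\colon Z\to W$ by sending lines to the hub and $(a,b)$ to $a+b\bmod 3$. This is a homomorphism. A *section* is a partial homomorphism $f$ from $W$ to $Z$ with $\pi f$ the identity on its domain.

**Lemma 3.** *The graph $Z$ maintains $\mathcal R_3$. The sections defined on at most three vertices form a $3$-system.*

*Proof.* Along a line, all $r$-edges have the same direction. So $Z$ contains no homomorphic image of $W$.

The terms in (1) denote translation-invariant relations on points, which we describe by their sets of differences. The relation $\ell$ consists of the multiples of elements of $D$. Distinct $d,d'\in D$ form a basis, and the third element is $-d-d'$. So $jd+j'd'$ belongs to $\ell$ only if $j=0$, $j'=0$ or $j=j'$. This gives
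$$t_0=2D\cup(-D),\qquad t_1=D\cup(-2D),\qquad t_2=\{0\}\cup(-3D).$$
The differences in $t_2;r^\smile$ have the forms $-d$, $-4d$ and $-3d-d'$. Only those of the first form belong to $t_0$. This proves (1).

Sections on at most one vertex clearly extend, since each line contains points of all three residues. A section on two rim vertices has an image $\{x,x+d\}$. It extends to the hub by the line $x+\mathbb Zd$, and to the third rim vertex by $x+d+d'$ with $d'\ne d$. A section on the hub and one rim vertex has an image $\{x+\mathbb Zd,\,x\}$. It extends to either other rim vertex by $x+d$ or $x-d$. ∎

The next lemma turns this situation into a lower bound.

**Lemma 4.** *Let $\mathcal R$ be a set of rules that add no vertices. Suppose that $Z'$ maintains $\mathcal R$ and that the finite graph $W'$ does not. Suppose there are a homomorphism $\pi\colon Z'\to W'$ and a $k$-system of sections of $\pi$. Then no set of $k$-implications is equivalent to $\mathcal R$ on finite graphs.*

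*Proof.* All finite induced subgraphs of $Z'$ maintain $\mathcal R$. It suffices to show that a $k$-implication $\forall\bar x(\alpha\to\beta)$ that holds in all of them also holds in $W'$.

Let $\alpha(\bar a)$ hold in $W'$, and choose a member $f$ of the system that is defined on $\bar a$. By Lemma 1, $\alpha(f\bar a)$ holds in $Z'$, and hence in a finite induced subgraph. There $\beta(f\bar a)$ holds. Applying $\pi$ gives $\beta(\bar a)$. ∎

### 4.3 More Variables

*Proof of Theorem 2.* The rules $\mathcal R_3$ are a $3$-implication and a $4$-implication. So Lemmas 2, 3 and 4 prove the case $k=3$.

For larger $k$ we use induction. Suppose we have $\mathcal R_k$, an equivalent $k$-variable formula, and graphs $Z_k$ and $W_k$ with a $k$-system as in Lemma 4. Take a fresh label $v$. Obtain $\mathcal R_{k+1}$ by giving both sides of each rule one extra vertex, with a $v$-edge to every other vertex.

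The new rules state that the $v$-successors of each vertex, if there are any, induce a graph that maintains $\mathcal R_k$. Relativising the $k$-variable formula expresses this with $k+1$ variables. In the same way, the new rules are $(k+2)$-implications. Let $W_{k+1}$ be $W_k$ with an *apex* that has a $v$-edge to every other vertex. It violates $\mathcal R_{k+1}$.

We build $Z_{k+1}$ from *cells* and *sheets*. A cell is a copy of $W_k$. A sheet is a copy of $Z_k$ with an apex of its own. A *face* of a sheet is the image of a member of the $k$-system. Start with one sheet, and repeat the following for countably many rounds:

- along every face of every sheet, glue a fresh cell;
- along every set of at most $k$ vertices of every cell, glue a fresh sheet by a face over that set.

Each gluing identifies isomorphic induced subgraphs and respects the maps to $W_k$. So we obtain a homomorphism $Z_{k+1}\to W_{k+1}$. The $v$-successors of each apex still induce a copy of $Z_k$, and other vertices have no $v$-successors. Therefore $Z_{k+1}$ maintains $\mathcal R_{k+1}$.

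Take the sections whose image lies in a cell, or in a face together with the apex of its sheet. Consider one that is defined on at most $k$ vertices. If its image contains an apex, it extends by the $k$-system of that sheet. Otherwise its image lies in a cell. It then extends to any vertex of $W_k$ within that cell, and to the apex by a sheet glued along its image. These sections thus form a $(k+1)$-system, and Lemma 4 applies. ∎

## 5 A Proof that the Width Has No Computable Bound

We now allow rules to add vertices.

We use deterministic two-counter machines, started with both counters at zero. For each non-halting state and each outcome of the two zero tests, one instruction gives the next state and changes $\delta_1,\delta_2\in\{-1,0,1\}$ to the counters. A zero counter is never decremented. Halting is undecidable for these machines [13].

**Theorem 3.** *From a two-counter machine $P$ one can compute an equation $E_P$ with the following property. If $P$ halts after $N\ge2$ steps, then $E_P$ is equivalent to a finite set of graph rules and has width $N+1$.*

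### 5.1 A Clock

Say that a label *marks* a vertex if that vertex has an outgoing edge with this label. The clock uses labels $s$ (step), $z$ (start) and $f$ (finish). Its private labels are $c_1$, $c_2$ and the states of $P$. Let $q_0$ be the initial state and $q_h$ the halting state.

The set $\mathcal C(s,z,f)$ contains the sentences
$$z;\top\sqsubseteq q_0,\qquad z;\top;z^\smile\sqsubseteq c_1\sqcap c_2,\qquad q_h\sqsubseteq f,\qquad q\sqsubseteq s;\top\quad(q\ne q_h).$$
For each instruction from $q$ to $q'$, put $g=q\sqcap\tau_1\sqcap\tau_2$. Here $\tau_i$ is $c_i;z;\top$ if the instruction requires counter $i$ to be zero, and $c_i;s^\smile;\top$ otherwise. The set also contains
$$s^\smile;g\sqsubseteq q',\qquad s^\smile;(g\sqcap c_i')\sqsubseteq c_i\quad(i=1,2),$$
where $c_i'$ is $c_i;s^\smile$, $c_i$ or $c_i;s$ according as $\delta_i$ is $-1$, $0$ or $1$.

From here until the end of the proof of Theorem 3, assume that $P$ halts after $N\ge2$ steps.

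**Lemma 5.**

1. *In a model of $\mathcal C(s,z,f)$, let $v_0,\dots,v_j$ be an $s$-walk such that $z$ marks $v_0$. If $j<N$, then $v_j$ has an $s$-successor. If $j=N$, then $f$ marks $v_j$.*
2. *There is a model on $I=\{0,\dots,N\}$ in which $s$ is the successor relation, $z=\{0\}\times I$ and $f=\{N\}\times I$.*

*Proof.* For the first part, let $j\le N$. We show the following by induction on $i\le j$. If the configuration after $i$ steps is $(q,n_1,n_2)$, then $q(v_i,w)$ holds for all $w$, and $c_1(v_i,v_{n_1})$ and $c_2(v_i,v_{n_2})$ hold. This makes sense because $n_1,n_2\le i$.

The first two sentences give the case $i=0$. For the step, the term $g$ of the executed instruction relates $v_i$ to every vertex, so the sentences of that instruction give the claim for $i+1$. At $i=j$, we finish with $q\sqsubseteq s;\top$ or $q_h\sqsubseteq f$.

For the second part, let $q(i,w)$ hold when the state after $i$ steps is $q$. Let $c_1$ and $c_2$ relate $i$ to the counter values after $i$ steps. Each term $g$ then marks exactly the times at which its instruction is executed, and all sentences hold. ∎

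We need the clock in both directions. Let $\mathcal C$ be the union of $\mathcal C(s,z,f)$ and a copy of $\mathcal C(s^\smile,f,z)$ with fresh private labels. By symmetry, $\mathcal C$ has a model on $I$ with the same $s$, $z$ and $f$ as in Lemma 5.

### 5.2 The Equation and Its Rules

We add six labels, whose intended readings are as follows.

| Edge | Reading |
|---|---|
| $e(x,y)$ | $x$ and $y$ are adjacent |
| $t(\ell,\ell')$ | the list $\ell'$ extends $\ell$ by one entry |
| $h(\ell,x)$ | $x$ is the last entry of $\ell$ |
| $a(\ell,x)$ | $x$ is adjacent to all entries of $\ell$ |
| $o(\ell,m)$ | $m$ owns $\ell$ |
| $n(\ell,m)$ | $m$ owns $\ell$, and $\ell$ is empty |

Let $\Sigma$ consist of $\mathcal C$ and the sentences
$$e^\smile\sqsubseteq e,\qquad t\sqsubseteq s,\qquad t;o\sqsubseteq o,\qquad t^\smile;o\sqsubseteq o,\tag{3}$$
$$n\sqsubseteq o\sqcap z,\qquad n;\top;e\sqsubseteq a,\tag{4}$$
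$$a\sqcap s;\top\sqsubseteq t;h,\qquad t^\smile;a\sqcap h;e\sqsubseteq a,\tag{5}$$
$$a\sqcap s^\smile;\top\sqsubseteq(h\sqcap t^\smile;a);\top,\qquad t;a\sqsubseteq a.\tag{6}$$
These sentences permit $a$-edges that the intended reading would not allow. The next definition singles out the owners whose lists can be trusted.

**Definition 7 (Sound, Certified, Large).** A vertex $m$ is *sound* if $o(\ell,m)$, $h(\ell,y)$ and $a(\ell,x)$ always imply $e(y,x)$. A vertex $x$ is *certified* if $a(\ell,x)$ holds for some $\ell$ that is marked by $f$ and has a sound owner. A vertex $x$ is *large* if there are $x_1,\dots,x_{N+1}$, with $x_{N+1}=x$, such that $e(x_i,x_j)$ holds for all $i\ne j$.

The first two notions do not mention $N$. They are expressed by the terms
$$\mathit{sound}=\overline{o^\smile;(a\sqcap h;\overline e);\top},\qquad \mathit{cert}=a^\smile;(f;\top\sqcap o;\mathit{sound}).$$
Each term relates the vertices with the corresponding property to all vertices, and contains no other pairs.

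The equation $E_P$ combines $\Sigma$ with
$$\top\sqsubseteq\top;n;\mathit{cert},\qquad \mathit{cert}\sqsubseteq\mathit{sound}.\tag{7}$$
It is computable from $P$. Let $\mathcal R_P$ consist of the graph rules for $\Sigma$ and two further rules:

- **(R1)** There is an edge $n(\ell,m)$ with $m$ large.
- **(R2)** If $m$ is large and $o(\ell,m)$, $h(\ell,y)$ and $a(\ell,x)$ hold, then $e(y,x)$ holds.

Thus (R1) and (R2) say the same as (7), with "large" in place of "certified".

**Lemma 6.** *Suppose that a model of $\Sigma$ has an edge $n(\ell_0,m)$ with $m$ sound. Then a vertex is certified if and only if it is large.*

*Proof.* Let $x$ be large, with witnesses $x_1,\dots,x_{N+1}=x$. We construct a $t$-walk $\ell_0,\dots,\ell_N$ such that $a(\ell_j,x_i)$ holds for all $i>j$.

By (4), this holds for $\ell_0$, and $z$ marks $\ell_0$. Given the walk up to $\ell_j$ with $j<N$, Lemma 5 shows that $\ell_j$ has an $s$-successor. The first sentence of (5) gives $\ell_{j+1}$ with $t(\ell_j,\ell_{j+1})$ and $h(\ell_{j+1},x_{j+1})$. The second gives $a(\ell_{j+1},x_i)$ for $i>j+1$.

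At the end, $f$ marks $\ell_N$ by Lemma 5, and $m$ owns $\ell_N$ by (3) and (4). As $a(\ell_N,x)$ holds, $x$ is certified.

Conversely, let $x=x_{N+1}$ be certified by a list $\ell'_N$ with a sound owner $m'$. We construct $\ell'_{j-1}$ and $x_j$ for $j=N,\dots,1$, keeping $o(\ell'_j,m')$ and $a(\ell'_j,x_i)$ for all $i>j$.

The vertices $\ell'_N,\dots,\ell'_j$ form an $s^\smile$-walk of length less than $N$, and $f$ marks its first vertex. By Lemma 5 for the reversed clock, $\ell'_j$ has an $s$-predecessor. The first sentence of (6) gives $x_j$ and $\ell'_{j-1}$ with
$$h(\ell'_j,x_j),\qquad t(\ell'_{j-1},\ell'_j),\qquad a(\ell'_{j-1},x_j).$$
The second gives $a(\ell'_{j-1},x_i)$ for $i>j$, and (3) gives $o(\ell'_{j-1},m')$. Since $m'$ is sound, $e(x_j,x_i)$ holds for all $i>j$. As $e$ is symmetric, $x$ is large. ∎

**Lemma 7.** *A graph satisfies $E_P$ if and only if it maintains $\mathcal R_P$.*

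*Proof.* Each of the two conditions implies $\Sigma$ and the existence of an edge $n(\ell_0,m)$ with $m$ sound. Under either condition, then, "certified" and "large" coincide by Lemma 6. So (7) is equivalent to (R1) and (R2). ∎

### 5.3 The Lower Bound

We define a finite graph $M$ with three kinds of vertices.

- The *base vertices* form two disjoint sets $K$ and $K'$, of sizes $N$ and $N+1$. The label $e$ joins distinct vertices of the same set.
- The *lists* are the sequences without repetition, of length at most $N$, that lie within $K$ or within $K'$. There is one empty list $\varepsilon$.
- The *wildcards* are $w_0,\dots,w_N$.

On lists, $t$, $h$ and $a$ have their intended readings, where $a$ points to base vertices only. One fixed vertex $b\in K'$ owns all lists, and we have $n(\varepsilon,b)$.

On wildcards, we put $t(w_j,w_{j+1})$ for $j<N$. Every $w_j$ has $a$-edges to all base vertices and, if $j\ge1$, also $h$-edges to all base vertices. Every $w_j$ is owned by all vertices of $K$, and $w_0$ has $n$-edges to all vertices of $K$.

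The *level* of a base vertex is $0$, that of a list is its length, and that of $w_j$ is $j$. Each label of $\mathcal C$ holds between two vertices exactly when it holds between their levels in the model on $I$.

**Lemma 8.** *The graph $M$ maintains $\mathcal R_P$.*

*Proof.* The level map is onto $I$, and $\mathcal C$ uses only $\sqcap$, $;$, ${}^\smile$ and $\top$. So each of its terms denotes in $M$ the preimage of its value on $I$. Hence $\mathcal C$ holds.

The sentences (3) and (4) hold by construction. For lists, (5) says that a list of length less than $N$ can be extended by any vertex adjacent to all its entries, and that $a$ is updated accordingly. The sentences (6) say that a nonempty list arises in this way, and that extending a list only shrinks its set of $a$-successors. For wildcards, (5) and (6) hold because all the required edges to base vertices are present.

The large vertices are exactly those of $K'$. So $n(\varepsilon,b)$ gives (R1). The only large owner is $b$, which owns no wildcard and is therefore sound. This gives (R2). ∎

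*Proof of Theorem 3.* Lemma 7 gives the equivalence with $\mathcal R_P$. Being large is a positive formula with $N+1$ variables. Reusing variables, we can write (R1) and (R2) as $(N+1)$-implications. The sentences of $\Sigma$ need three variables, and $N+1\ge3$.

For the lower bound, let $A$ be the subgraph of $M$ induced by $K$ and the wildcards. It has no large vertex, so it violates (R1).

Consider the partial maps from $M$ to $A$, defined on at most $N$ vertices, that send base vertices injectively into $K$ and send every list or wildcard of level $j$ to $w_j$. They preserve levels, and hence the labels of $\mathcal C$. They preserve $e$ by injectivity, and $t,h,a,o,n$ by the definition of the wildcards. Since $|K|=N$, they form an $N$-system. This system contains the identity on every set of at most $N$ vertices of $A$.

Let the $N$-implication $\forall\bar x(\alpha\to\beta)$ hold in $M$, and let $\alpha(\bar u)$ hold in $A$. Then $\alpha(\bar u)$ holds in $M$, and so does $\beta(\bar u)$. By Lemma 1, $\beta(\bar u)$ holds in $A$.

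Thus every $N$-implication that holds in $M$ also holds in $A$. Both graphs are finite, and only $M$ satisfies $E_P$. So no set of $N$-implications is equivalent to $E_P$ on finite graphs. ∎

**Corollary 1.** *Consider the equations that are equivalent to a finite set of graph rules.*

1. *For every total computable function $F$, some such equation $E$ has width greater than $F(E)$.*
2. *No algorithm that terminates on all equations returns an equivalent finite set of graph rules for each of these.*
3. *Extend the language of sentences by finitely many operations, each defined by a positive formula with finitely many variables. Then some such equation is equivalent to no set of extended sentences, even on finite graphs.*

*Proof.* If the first claim failed, we could decide whether $P$ halts by running it for $\max(2,F(E_P))$ steps. An algorithm as in the second claim would give a computable bound on the width, namely the largest number of vertices in a rule that it returns.

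For the third claim, let $k\ge3$ bound the number of variables in the definitions of the operations. Substituting definitions and reusing variables turns every extended sentence into two $k$-implications. Apply Theorem 3 to a machine that halts after at least $k$ steps. ∎

## 6 Conclusion

Sentences capture every equation that is equivalent to a finite non-recursive set of graph rules without new vertices or identity. One recursive rule already takes us beyond sentences. With new vertices as well, the rules for a three-variable equation can need a number of variables that no computable function bounds. Graph saturation therefore applies to more of relation algebra than sentences can express, and no finite set of positive operations closes the gap.

The lower bounds concern equivalence over the given labels. They do not exclude encodings with fresh labels. For instance, the complement in (2) can be replaced by a fresh label that is required to be disjoint from $r^\smile$.

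For rules without new vertices, Theorem 2 gives an excess of one variable. We do not know whether the excess can be arbitrarily large in that case.
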